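\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\hgt}{\operatorname{ht}}

\title{Minimax Spatio-Temporal Decoupling for Online Conformal Prediction
at Every Smoothness and Every Coverage Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online conformal predictor has to learn how the score distribution depends on the current state while that dependence drifts. Fang and Lee (2026) blend a spatial and a temporal estimate and compute the best blend at one coverage level, treating the spatial estimate as unbiased. We determine the best rate that any procedure can attain. For \textbf{Regime-Itinerary Conformal Prediction (RI-CP)}, which has no tuning parameter, we prove: (i) an oracle inequality for conditional coverage at all levels simultaneously, in which the spatial and temporal costs are added, valid for every process with continuous conditional score laws; (ii) minimax optimality up to a constant factor, with no logarithmic gap, for every H\"older smoothness, every roughness and amount of drift, and every dimension of the set of regimes visited; and (iii) a polynomial separation from all fixed weightings of past scores. No mixing, density or design assumption is used. The principal limitation is computational: RI-CP aggregates exponentially many forecasters.
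\end{abstract}

\section{Introduction}
Conformal prediction (CP) for time series has two sources of evidence about the next score: recent rounds, and rounds with a similar state. The SA-BCP method of \citet{FL26} takes a convex combination of the two resulting empirical distribution functions (CDFs), governed by a threshold $K$. Their decoupling theorem (Theorem~2 there) shows that, to leading order, the mean squared error at the true quantile is smallest at $K^*=\alpha(1-\alpha)/M^{\mathcal T}$, where $M^{\mathcal T}$ is the unknown squared temporal bias. Their validity theorem (Theorem~1 there) gives long-run coverage up to a bias $C_\beta$, under mixing, a smooth density and sublinear drift.

That optimum is taken within a one-parameter family, and it supposes that the spatial estimate is unbiased. Once the state-conditional law drifts, both estimates are biased and every blend can fail. Localizing in time and space together restores consistency, but relearns the spatial structure in every window, so the two costs multiply. We ask when they can be added instead, and what error is then optimal.

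\textbf{Contributions.} Let the state have dimension $d$, let the score law be $\gamma$-H\"older in the state, and put $p=d/\gamma$.
\begin{enumerate}
\item \textbf{A decoupling oracle inequality} (Theorem~\ref{thm:oracle}). For every description of the realized trajectory by $m$ smooth regimes, chosen in hindsight, the cumulative squared error of RI-CP is at most a constant times the sum of an approximation error, a spatial cost $m^{2/(2+p)}T^{p/(2+p)}$, and the code length of the regime sequence.
\item \textbf{The minimax rate} (Theorem~\ref{thm:minimax}). If the drift has $\nu$-variation at most $V\in[1,T-1]$ and stays in an unknown set of covering dimension $k$, the optimal mean squared conditional coverage error has order
\begin{equation}\label{eq:rate}
\min\Big\{\Big(\frac VT\Big)^{\frac{2}{2+\nu+p}},\;\;
T^{-\frac{2}{2+k+p}}+\Big(\frac{V\,(1+k\log(T/V))}{T}\Big)^{\frac{2}{2+\nu}}\Big\}.
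\end{equation}
RI-CP attains it without knowing $\gamma,\nu,V$ or $k$. The first branch needs no assumption on the set.
\item \textbf{Exact conditional validity} (Corollary~\ref{cor:valid}). Under sublinear drift the average conditional coverage error tends to zero almost surely, uniformly over levels. No bias such as $C_\beta$ remains.
\item \textbf{Limits of weighting} (Theorem~\ref{thm:limits}). With only two regimes, weights that depend on times and states cannot beat the first branch of \eqref{eq:rate}, and SA-BCP can have constant error under every gate.
\end{enumerate}

\textbf{Paper organization.} Section~\ref{sec:related} reviews earlier work and credits the tools we borrow. Section~\ref{sec:method} defines RI-CP, Section~\ref{sec:theory} contains all statements and proofs, and Section~\ref{sec:discussion} compares rates and lists limitations.

\section{Related Work}\label{sec:related}
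\noindent\textbf{Online CP under drift.} Feedback \citep{GC21}, decaying weights \citep{BCRT23} and Bayesian regularization \citep{ZLY24} are the standard responses to drift. \citet{LRC26a} find the minimax training-conditional coverage error, up to logarithms, under change points or a variation budget. Their data are independent and their coverage is not conditional on the state; they name dependent non-stationary data as an open direction. \citet{Hal26} obtains minimax coverage rates under local stationarity. \citet{GBM26} and \citet{LRC26b} determine what a hard long-run coverage constraint costs on i.i.d.\ data. We do not impose that constraint.

\noindent\textbf{State-conditional CP.} Besides \citet{FL26}, localized calibration for sequential data is studied by \citet{LR26}, \citet{HL26} and \citet{HY26}. The last of these proves matching minimax bounds for stationary mixing series, with a state density bounded below and H\"older exponent at most one. We allow drift, arbitrary predictable states and any exponent.

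\noindent\textbf{Long-term memory and online regression.} Paying once per regime and separately for each switch is the idea of \citet{BW02}. \citet{HPT20} extend it to kernel classes, and \citet{GIZ26} study recurring parameters observed with noise. Online nonparametric regression \citep{RS14} can estimate a CDF at one fixed argument. Coverage needs the CDF at an unknown argument that changes every round. Our loss therefore has a supremum inside the sum over time, and in that norm the class of CDFs has no finite cover.

\noindent\textbf{Borrowed tools.} Our aggregation step combines pairwise tests from density estimation \citep{Yat85,BKM19}, defensive forecasting \citep{VTS05} and the Prod update \citep{CMS07}. The experts abstain when uncertain \citep{LLW08}, use layers of accuracy \citep{Auer02} and maintain barycentric spanners \citep{AK08}. The proofs use martingale chaining with brackets \citep{vdG95}, the adaptive partitions of \citet{BS67} and Assouad's method \citep{Tsy09}. That linear estimators can lose polynomial factors is classical \citep{DJ98}. All needed statements are proved below. The two steps that remove the logarithms are the count in Lemma~\ref{lem:cert}(ii) and the use of one guessed bit per batch.

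\section{Methodology}\label{sec:method}
\subsection{Problem Setup and Notation}
Scores $E_1,\dots,E_T$, for example $E_t=|Y_t-\hat f_t(X_t)|$, are adapted to a filtration $(\mathcal F_t)$, which may contain unobserved variables. The state $S_t\in[0,1]^d$, $d\ge1$, is observed and $\mathcal F_{t-1}$-measurable. It may depend on past scores in any way. Our only standing assumption is that
\[
F_t(r)=\mathbb P(E_t\le r\mid\mathcal F_{t-1})
\]
is continuous in $r$. Hence $U_t=F_t(E_t)$ is uniform on $[0,1]$ given $\mathcal F_{t-1}$.

A forecast $\hat F_t$ is a CDF computed from $S_1,\dots,S_t$ and $E_1,\dots,E_{t-1}$. It gives nested prediction sets through the thresholds $\hat q_t(\alpha)=\inf\{r:\hat F_t(r)\ge1-\alpha\}$. Write $\|\cdot\|$ for the supremum over $r$. Since $\hat F_t(\hat q_t-)\le1-\alpha\le\hat F_t(\hat q_t)$ and $F_t$ is continuous,
\begin{equation}\label{eq:gap}
\sup_{0<\alpha<1}\big|\mathbb P(E_t\le\hat q_t(\alpha)\mid\mathcal F_{t-1})-(1-\alpha)\big|\le\|\hat F_t-F_t\|.
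\end{equation}
We bound the loss $\Loss(\hat F)=\sum_{t\le T}\|\hat F_t-F_t\|^2$. Each term also dominates the squared error at the true quantile, which is the criterion of \citet{FL26}.

For $\gamma>0$ and $L\ge1$ put $\ell=\lceil\gamma\rceil-1$ and $p=d/\gamma$. Let $\mathcal B$ be the set of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, those of order $\ell$ being $(\gamma-\ell)$-H\"older with constant $L$ in the maximum norm. A \emph{$(\gamma,L)$-kernel} is a family of CDFs $H(\cdot\mid s)$ with $H(r\mid\cdot)\in\mathcal B$ for every $r$. Kernels are compared by $\rho(H,H')=\sup_s\|H(\cdot\mid s)-H'(\cdot\mid s)\|$. Unless stated otherwise, $C$ and $\lesssim$ involve constants depending only on $d,\gamma,L$.

\subsection{Spatio-Temporal Decoupling}
An \emph{itinerary} $z$ partitions $\{1,\dots,T\}$ into $b$ intervals and labels each interval. It uses $m\le b$ labels, numbered in order of first appearance, and $z_t$ is the label of round $t$. It is \emph{dyadic} if the partition arises by repeatedly cutting an interval of length $n$ into its first $\lceil n/2\rceil$ and last $\lfloor n/2\rfloor$ rounds. Given kernels $H^1,\dots,H^m$, define
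\begin{align*}
\mathcal A&=\sum_{I}|I|\max_{t\in I}\|F_t-H^{z_t}(\cdot\mid S_t)\|^2&&\text{(approximation error)},\\
\mathcal S&=m^{2/(2+p)}\,T^{p/(2+p)}&&\text{(spatial cost)},\\
\mathcal T&=b+(b-m)\log m+\I(z\text{ is not dyadic})\,b\log(T/b)&&\text{(temporal cost)},
\end{align*}
where $I$ runs over the intervals. The spatial cost does not involve $b$, and the temporal cost does not involve $d$ or $\gamma$.

\subsection{State-Adaptive Experts}\label{sec:experts}
An \emph{expert} is a tuple $e=(\gamma,L,J,z,\chi)$, where $J\ge0$ is an integer and $\chi$ is a finite binary string. The expert groups rounds into batches. The string $\chi$ is its guess of which batches can be trusted.

\noindent\textbf{Geometry.} Let $\Pi$ be the space of polynomials of degree at most $\ell$, and let $P=\dim\Pi$. There is $C_0>0$ such that, for $f\in2\mathcal B$ and a cube $Q\subseteq[0,1]^d$ of side $h$, the Taylor polynomial $f_Q\in\Pi$ at the center satisfies
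\begin{equation}\label{eq:taylor}
\sup_Q|f-f_Q|\le C_0h^\gamma .
\end{equation}
On the unit cube, the Lipschitz constant of $v\in\Pi$ is at most a fixed multiple of $\sup|v|$. So there is an integer $M=M(d,\ell)\ge2$ with the following property. If a cube $Q$ is cut into $M^d$ equal \emph{children} and a set $X\subseteq Q$ meets every child, then
\begin{equation}\label{eq:norming}
\sup_Q|v|\le2\sup_X|v|\qquad\text{for all }v\in\Pi.
\end{equation}
Repeated cutting of $[0,1]^d$ gives a tree of cubes, taken half-open so that each generation is a partition. Monomials and coefficients on a cube refer to the coordinates that rescale it to $[0,1]^d$.

\noindent\textbf{Cells and batches.} For each \emph{level} $j=1,\dots,J$ let $\eps_j=2^{-j}$, and let $u_j$ be the least integer with $M^{-\gamma u_j}\le\eps_j$. The \emph{leaves} of level $j$ are the $M^{du_j}\le M^d2^{jp}$ cubes of generation $u_j$. A \emph{cell} consists of a level, a label and a leaf of that level.

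A cell collects rounds in bins, and the rounds in one bin form a \emph{batch}. A batch is \emph{opened} by its first round and \emph{completed} when it has $4^j$ rounds. The $n$th completed batch, counting over all cells, is \emph{accepted} if $\chi_n$ exists and equals $1$. After any completion the cell empties all its bins. For a completed batch $B$, let $\hat F_B$ be the empirical CDF of its scores and let $\av_Bf=|B|^{-1}\sum_{t\in B}f(S_t)$.

\noindent\textbf{Certification.} Fix a level and a label. A cube is \emph{marked} once it contains a leaf with an accepted batch, and \emph{full} once all its children are marked. The cell with leaf $Q$ behaves as follows.
\begin{enumerate}
\item While $Q$ is unmarked, the cell has one bin and certifies no state.
\item Just after $Q$ is marked, let $\hgt(Q)$ be the least $i\ge1$ such that the $i$th ancestor of $Q$ is full, or $u_j$ if there is none. The cell stores the basis $\mu_1,\dots,\mu_P$ of the dual of $\Pi$ given by $M^{-\gamma\hgt(Q)}$ times the coefficient functionals on $Q$.
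\item From then on, define $c_i(s)$ by $v(s)=\sum_ic_i(s)\mu_i(v)$ for all $v\in\Pi$. The cell \emph{certifies} $s\in Q$ if $\max_i|c_i(s)|\le2$. Otherwise the bin of $s$ is $(i,\operatorname{sign}c_i(s))$, for the first $i$ with $|c_i(s)|>2$. When a batch $B$ from a bin $(i,\pm)$ is accepted, $\mu_i$ is replaced by $\av_B$.
\end{enumerate}

\noindent\textbf{Forecast.} At round $t$, the pair $(z_t,S_t)$ selects one cell at each level. Let $j_t\in\{0,\dots,J\}$ be the largest number such that the cells of levels $1,\dots,j_t$ all certify $S_t$. If $j_t=0$, the forecast $G^e_t$ is the CDF of the point mass at $0$. Otherwise let
\[
\mathcal V(r)=\big\{f\in\mathcal B:\ 0\le f\le1,\ |\av_Bf-\hat F_B(r)|\le A\eps_{j_t}\text{ for all }B\big\},
\]
where $B$ runs over the accepted batches of level $j_t$ and label $z_t$, and $A$ is the constant of Lemma~\ref{lem:noise}. Put $g(r)=1$ if $r\ge\max_{i<t}E_i$. For other $r$ put $g(r)=\inf\{f(S_t):f\in\mathcal V(r)\}$, or $0$ if $\mathcal V(r)$ is empty. Then $g$ is a right-continuous step function that vanishes below all past scores, so $G^e_t(r)=\sup_{r'\le r}g(r')$ is a CDF.

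After the forecast, if $j_t<J$, round $t$ joins its bin in the cell of level $j_t+1$. Thus each round joins at most one batch. That batch is determined by $\mathcal F_{t-1}$ and does not depend on $A$.

\subsection{Aggregation and Quantile Construction}
\noindent\textbf{Prior.} We use the experts with $\gamma=i/T$, where $i$ and $L$ are positive integers. Their weights are
\[
\omega_e=\omega^0_e\,2^{-2|\chi|-1},\qquad
\omega^0_e=\frac{2^{-L-J-1}}{i(i+1)}\,\omega(z).
\]
To define $\omega(z)$, give weight $\frac12$ each to the class of dyadic itineraries and the class of all itineraries. Within a class, spread weight $2^{-b-m}$ uniformly over those with given $b$ and $m$. There are at most $4^b$ dyadic partitions, $(eT/b)^b$ partitions and $2^bm^{b-m}$ labelings. Hence $\log(1/\omega(z))\lesssim\mathcal T$ and $\sum_e\omega_e\le1$.

\noindent\textbf{Protocol.} RI-CP is Algorithm~\ref{alg} applied to these experts. We identify a CDF with its probability measure and break ties by any measurable rule. The half-lines in the algorithm exist because a difference of CDFs attains its supremum norm as a value or a left limit.

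\begin{algorithm}[ht]
\caption{Aggregation of CDF forecasts}\label{alg}
\begin{algorithmic}[1]
\State Keep the finitely many experts with $\omega_e\ge\exp(-T)$ and set $w_e=\omega_e$. If none is kept, forecast arbitrarily.
\For{$t=1,\dots,T$}
\State For $e\ne e'$ let $d_{ee'}=\|G^e_t-G^{e'}_t\|$. Choose half-lines $\Lambda_{ee'}=\mathbb R\setminus\Lambda_{e'e}$ with $(G^e_t-G^{e'}_t)(\Lambda_{ee'})=d_{ee'}$.
\State Minimize $\frac12\sum_ew_ex_e^2$ subject to $x_e+x_{e'}\ge d_{ee'}$ for each unordered pair. Let $\lambda_{ee'}=\lambda_{e'e}\ge0$ be Lagrange multipliers.
\State Let $\hat F_t$ be the pointwise median of $\max_e(G^e_t-x_e)$, $\min_e(G^e_t+x_e)$ and the forecast of the first expert. Output $\hat q_t(\alpha)$ for each requested $\alpha$.
\State Observe $E_t$ and set $w_e\gets w_e+\frac14\sum_{e'\ne e}\lambda_{ee'}\big(\I(E_t\in\Lambda_{ee'})-\hat F_t(\Lambda_{ee'})\big)$.
\EndFor
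\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}
Three lemmas prepare the main theorem. The first shows that Algorithm~\ref{alg} competes with every expert, although the loss $\Loss$ is never observed.

\begin{lemma}[Aggregation]\label{lem:agg}
With probability at least $1-\delta$, every expert satisfies
\[
\Loss(\hat F)\le10\,\Loss(G^e)+32\log\frac1{\delta\omega_e^2}.
\]
\end{lemma}

\begin{proof}
For a discarded expert the claim follows from $\Loss(\hat F)\le T$. For the others, fix a round with positive weights. The optimality conditions are $w_ex_e=\sum_{e'}\lambda_{ee'}$, and $x_e+x_{e'}=d_{ee'}$ whenever $\lambda_{ee'}>0$. They give $0\le x_e\le1$. Feasibility gives $\max_e(G^e_t-x_e)\le\min_e(G^e_t+x_e)$. The median is therefore a CDF, and $\|\hat F_t-G^e_t\|\le x_e$ for all $e$.

If $\lambda_{ee'}>0$, then
\[
x_e+x_{e'}=(G^e_t-\hat F_t)(\Lambda_{ee'})+(\hat F_t-G^{e'}_t)(\Lambda_{ee'}).
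\]
The two terms are at most $x_e$ and $x_{e'}$, so the first equals $x_e$. Write the update as $w_e\gets w_e(1+\xi_e/4)$ and put $y_e=\|G^e_t-F_t\|$. It follows that
\[
|\xi_e|\le x_e,\qquad \E[\xi_e\mid\mathcal F_{t-1}]\ge x_e(x_e-y_e).
\]
In particular the weights stay positive. The terms $(e,e')$ and $(e',e)$ of the update cancel, so the total weight is constant and $w_e\le1$.

Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le\frac12$,
\[
\E\big[(1+\xi_e/4)^{-1}\mid\mathcal F_{t-1}\big]
\le1-\frac{x_e^2}8+\frac{x_ey_e}4\le\exp\Big(\frac{y_e^2}4-\frac{x_e^2}{16}\Big).
\]
So $(\omega_e/w_e)\exp\sum_t(x_{e,t}^2/16-y_{e,t}^2/4)$ is a nonnegative supermartingale started at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ its final value is at most $1/(\delta\omega_e)$ for every $e$. Then $\sum_tx_{e,t}^2\le4\Loss(G^e)+16\log(1/(\delta\omega_e^2))$. Finally, $\|\hat F_t-F_t\|^2\le2x_{e,t}^2+2y_{e,t}^2$.
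\end{proof}

Given $(\gamma,L)$-kernels $H^1,\dots,H^m$, call a completed batch $B$ of level $j$ and label $i$ \emph{accurate} if
\[
\sup_r|\av_BH^i(r\mid\cdot)-\hat F_B(r)|\le A\eps_j.
\]
The next lemma is deterministic. A determinant argument alone would allow about $j$ accepted batches per cell, which would cost a logarithm. Part (ii) shows that the average number is bounded, whatever the states are.

\begin{lemma}[Certification: Accuracy and Cost]\label{lem:cert}
Consider any expert and any data sequence.

\emph{(i)} If all accepted batches are accurate, then $\|G^e_t-H^{z_t}(\cdot\mid S_t)\|\le C2^{-j_t}$ for all $t$.

\emph{(ii)} At most $Cm2^{Jp}$ batches are accepted.
\end{lemma}

\begin{proof}
Fix a level $j$ and a label.

\emph{(i) Accuracy.} Let $\mathcal D$ be the set of $f\in2\mathcal B$ with $|\av_Bf|\le2A\eps_j$ for all batches of this level and label accepted so far. It shrinks over time. We claim that, for every marked leaf $Q$,
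\begin{equation}\label{eq:inv}
|\mu_i(f_Q)|\le C\eps_j\qquad(f\in\mathcal D,\ 1\le i\le P).
\end{equation}
For $\mu_i=\av_B$ this follows from \eqref{eq:taylor}. For an initial functional, by \eqref{eq:taylor} and equivalence of norms on $\Pi$, it suffices to show $\sup_Q|f|\le C\eps_jM^{\gamma\hgt(Q)}$.

If no ancestor was full when $Q$ was marked, this holds because $|f|\le2L$ and $\eps_jM^{\gamma u_j}\ge1$. Otherwise let $Q'$ be the $\hgt(Q)$th ancestor. Its side $h$ satisfies $h^\gamma\le\eps_jM^{\gamma\hgt(Q)}$. Each child of $Q'$ contains the states of an accepted batch, so by continuity it contains a point where $|f|\le2A\eps_j$. Now \eqref{eq:taylor} and \eqref{eq:norming} give $\sup_{Q'}|f|\le4A\eps_j+3C_0h^\gamma$. This proves \eqref{eq:inv}.

If $j_t=j$, then $S_t$ is certified, and every $f\in\mathcal D$ satisfies
\[
|f(S_t)|\le C_0\eps_j+\sum_i|c_i(S_t)|\,|\mu_i(f_Q)|\le C\eps_j.
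\]
Accuracy means that $H^{z_t}(r\mid\cdot)\in\mathcal V(r)$ for all $r$. Differences of members of $\mathcal V(r)$ lie in $\mathcal D$, and $1\in\mathcal V(r)$ for $r\ge\max_{i<t}E_i$. Hence $|g(r)-H^{z_t}(r\mid S_t)|\le C\eps_j$ for all $r$. The running maximum obeys the same bound, because $H^{z_t}(\cdot\mid S_t)$ is nondecreasing. The case $j_t=0$ is trivial.

\emph{(ii) Cost.} In a marked leaf $Q$, form the matrix of values of $\mu_1,\dots,\mu_P$ on the monomials. Its entries lie in $[0,1]$, so its determinant never exceeds $P!$ in absolute value. Initially the determinant is $M^{-\gamma P\hgt(Q)}$. Replacing $\mu_i$ by $\av_B$ multiplies it by $\av_Bc_i$. This factor exceeds $2$ in absolute value, since the basis did not change while $B$ was filled and $c_i$ has one sign on $B$. So the cell accepts at most $C\hgt(Q)$ batches.

In every cube above the leaves, designate one child: a child that is never marked if there is one, and otherwise the child marked last. Suppose a leaf $Q$ lies in the designated child of its $i$th ancestor. When $Q$ becomes marked, that child is marked, so the ancestor is full and $\hgt(Q)\le i$. For $0\le n<u_j$, the fraction of leaves that avoid the designated child of each of their first $n$ ancestors is exactly $(1-M^{-d})^n$. Therefore
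\[
\sum_{Q\text{ marked}}\hgt(Q)=\sum_{n=0}^{u_j-1}\#\{Q\text{ marked}:\hgt(Q)>n\}
\le M^{du_j}\sum_{n\ge0}(1-M^{-d})^n\le M^{2d}2^{jp}.
\]
Sum over the $m$ labels and over $j\le J$, using $p>0$.
\end{proof}

It remains to count inaccurate batches. The bound must hold for kernels chosen after the data are seen.

\begin{lemma}[Few Inaccurate Batches]\label{lem:noise}
There is $A=A(d,\ell,L)$ with the following property. Fix an expert and a positive integer $a_I$ for each interval $I$ of its itinerary. Put $\Delta_t=\sqrt{a_I/|I|}$ for $t\in I$, and let $N_{\rm op}$ be the number of opened batches. Then there is a random variable $W>0$ with $\E W\le1$ such that, on every outcome and for all $(\gamma,L)$-kernels satisfying $\|F_t-H^{z_t}(\cdot\mid S_t)\|\le\Delta_t$ for all $t$, the number of completed batches that are not accurate is at most
\[
\sum_Ia_I+\frac{N_{\rm op}+\log_2W}{4P+4}.
\]
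\end{lemma}

\begin{proof}
\emph{Step 1: reduction to finite dimension.} Consider a batch $B$ of level $j$ with leaf $Q$. Let $\phi_t$ be $1/P$ times the vector of monomials on $Q$ evaluated at $S_t$. Its entries are nonnegative and sum to at most $1$. Choose an integer $R=R(d,\ell,L)\ge1$ such that every $v\in\Pi$ with $\sup_Q|v|\le1+3C_0$ has the form $v(S_t)=\phi_t^\top\theta$ with $\theta\in[-R,R]^P$. With $[\cdot]_0^1$ denoting clipping to $[0,1]$, define
\[
Z^\pm(\theta)=\sum_{t\in B}\Big(\I(U_t\le\phi_t^\top\theta\pm\Delta_t)-[\phi_t^\top\theta\pm\Delta_t]_0^1\Big).
\]
Call a completed batch \emph{noisy} if $|Z^\pm(\theta)|>A_02^j$ for some sign and some $\theta\in[-R,R]^P$, with $A_0$ as in Step~2. Call it \emph{biased} if $\sum_{t\in B}\Delta_t^2>1$. Batches are disjoint, so at most $\sum_t\Delta_t^2=\sum_Ia_I$ of them are biased.

Let $B$ be neither noisy nor biased, and let $i$ be its label. Fix $r$, put $f=H^i(r\mid\cdot)$, and let $\theta^\pm$ represent $f_Q\pm2C_0\eps_j$. By \eqref{eq:taylor}, $\phi_t^\top\theta^--\Delta_t<F_t(r)<\phi_t^\top\theta^++\Delta_t$ for $t\in B$. Hence
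\[
\I(U_t\le\phi_t^\top\theta^--\Delta_t)\le\I(E_t\le r)\le\I(U_t\le\phi_t^\top\theta^++\Delta_t).
\]
Both clipped thresholds are within $3C_0\eps_j+\Delta_t$ of $f(S_t)$. By Cauchy--Schwarz, the mean of $\Delta_t$ over $B$ is at most $\eps_j$. Averaging over $B$ shows that $B$ is accurate with $A=A_0+3C_0+1$.

\emph{Step 2: a test for one batch.} For $0\le l\le j$, let $\theta^{(l)}$ be $\theta$ rounded down to $2^{-l}\mathbb Z^P$. The \emph{links} of order $l\ge1$ are the differences $Z^\pm(\theta^{(l)})-Z^\pm(\theta^{(l-1)})$, and those of order $0$ are the $Z^\pm(\theta^{(0)})$. There are at most $2(3R2^l)^P$ links of order $l$. Each is a sum of conditionally centered Bernoulli variables with success probability at most $2^{-l}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, for each such link $Y$ the two processes
\[
\exp\big(\pm2^{l/2-j}Y-4^{-j}|B|\big)
\]
are supermartingales as $B$ fills. Let $W_B$ be the sum of all these processes, those of order $l$ having weight $\zeta_l=2^{-l-3}(3R2^l)^{-P}$. Its initial value is at most $1$.

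Put $\Theta=2^{4P+4}$. If $W_B\le\Theta$ at completion, then every link of order $l$ satisfies $|Y|\le2^{j-l/2}(1+\log(\Theta/\zeta_l))$. Summing links bounds $|Z^\pm|$ on the grid $2^{-j}\mathbb Z^P$. Any other $\theta$ lies between its roundings down and up to this grid. The indicators are monotone in $\theta$, so passing from the grid to $\theta$ costs at most $4^j2^{-j}=2^j$. With
\[
A_0=1+\sum_{l\ge0}2^{-l/2}\big(1+\log(\Theta/\zeta_l)\big)<\infty,
\]
every noisy batch therefore has $W_B>\Theta$.

\emph{Step 3: all batches together.} Freeze $W_B$ when the bin of $B$ is emptied. Let $W$ be the final value of $\prod_B(1+W_B)/2$, taken over opened batches. A new factor starts at a value at most $1$, and each round changes at most one factor, chosen predictably. So the product is a supermartingale and $\E W\le1$. Every factor is at least $\frac12$, and that of a noisy batch exceeds $\Theta/2$. Hence at most $(N_{\rm op}+\log_2W)/(4P+4)$ batches are noisy.
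\end{proof}

\begin{theorem}[Spatio-Temporal Decoupling on Every Process]\label{thm:oracle}
For every process with continuous $F_t$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, RI-CP satisfies
\[
\sum_{t=1}^T\|\hat F_t-F_t\|^2\le C(d,\gamma,L)\,\big(\mathcal A+\mathcal S+\mathcal T+\log(1/\delta)\big)
\]
simultaneously for all $\gamma>0$, all $L\ge1$, all itineraries and all $(\gamma,L)$-kernels $H^1,\dots,H^m$.
\end{theorem}

\begin{proof}
Write $a=\sum_Ia_I$. For a fixed itinerary the weights $2^{-a}$ sum to $1$ over all choices of $(a_I)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ the variable of Lemma~\ref{lem:noise} satisfies
\begin{equation}\label{eq:W}
W\le2^{a+1}/(\delta\omega_e)\qquad\text{for all experts $e$ and all }(a_I).
\end{equation}
Fix an outcome on which \eqref{eq:W} holds, together with Lemma~\ref{lem:agg} for $\delta/2$. The rest is deterministic.

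\emph{Choice of expert.} Suppose first that $\gamma T$ and $L$ are integers. Given $z$ and the kernels, put
\[
a_I=1+\Big\lfloor|I|\max_{t\in I}\|F_t-H^{z_t}(\cdot\mid S_t)\|^2\Big\rfloor .
\]
The hypothesis of Lemma~\ref{lem:noise} then holds, and $a\le b+\mathcal A$. Choose $J\ge0$ with $2^J\le(T/m)^{1/(2+p)}<2^{J+1}$, so that $T4^{-J}+m2^{Jp}\le5\mathcal S$.

The $n$th completed batch depends on $\chi$ only through $\chi_1,\dots,\chi_{n-1}$. We can therefore define $\chi$ recursively, setting $\chi_n=1$ exactly when that batch is accurate. Let $e$ be the resulting expert and $N=|\chi|$ its number of completed batches. Since $\log(2T)\lesssim\mathcal S$, we have $\log(1/\omega^0_e)\lesssim\mathcal S+\mathcal T$.

\emph{Number of batches.} There are $\Gamma\lesssim m2^{Jp}$ cells, each with at most $2P$ bins, and bins are emptied only at a completion. So $N_{\rm op}\le2P(N+\Gamma)$. A completed batch is either accepted or inaccurate. Lemma~\ref{lem:cert}(ii), Lemma~\ref{lem:noise} and \eqref{eq:W} give
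\[
N\le Cm2^{Jp}+a+\frac{2P(N+\Gamma)+a+2N+2+\log_2\big(1/(\delta\omega_e^0)\big)}{4P+4}.
\]
The coefficient of $N$ on the right is $\frac12$. Hence $N$, $N_{\rm op}$ and $\log(1/\omega_e)$ are all $\lesssim\mathcal A+\mathcal S+\mathcal T+\log(1/\delta)$.

\emph{Loss.} By Lemma~\ref{lem:cert}(i), $\|G^e_t-F_t\|^2\le C4^{-j_t}+2\Delta_t^2$. A round with $j_t<J$ joins a batch of level $j_t+1$, which holds at most $4^{j_t+1}$ rounds. Thus $\sum_t4^{-j_t}\le T4^{-J}+4N_{\rm op}$, and $\Loss(G^e)\lesssim\mathcal S+N_{\rm op}+a$. Lemma~\ref{lem:agg} gives the claim.

\emph{General $\gamma$ and $L$.} Use $\gamma'=\lfloor\gamma T\rfloor/T$ and $L'=\lceil L\rceil$. Once $T>1/(\gamma-\ell)$ we have $\ell<\gamma'\le\gamma$, so every $(\gamma,L)$-kernel is a $(\gamma',L')$-kernel. The constants above are uniform over this range of $\gamma'$. Also $d/\gamma'=p+O(1/T)$, so for large $T$ the cost $\mathcal S$ changes by a bounded factor. For $T$ below a constant depending on $d$ and $\gamma$, the claim follows from $\Loss(\hat F)\le T$.
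\end{proof}

We now show that this bound gives the optimal rate. Fix $\nu>0$, $V\in[0,T-1]$, $k\ge0$ and $D\in[2,\infty]$, and put
\[
\bar b(\eps)=1+V\eps^{-\nu},\qquad \bar m(\eps)=D\eps^{-k}.
\]
Let $\mathcal P$ be the class of processes for which, almost surely, there exist $(\gamma,L)$-kernels $H_1,\dots,H_T$ with $F_t=H_t(\cdot\mid S_t)$ and:
\begin{itemize}
\item[(D)] $\sum_i\rho(H_{t_i},H_{t_{i+1}})^\nu\le V$ for all $t_1<t_2<\cdots$;
\item[(R)] for each $\eps\in(0,1]$, the set $\{H_1,\dots,H_T\}$ is covered by at most $\bar m(\eps)$ closed $\rho$-balls of radius $\eps$ centered in it.
\end{itemize}
The kernels may depend on the outcome, so the drift may react to the scores. The value $\nu=1$ gives the usual variation budget, and larger $\nu$ admits rougher drift. Condition (R) is void for $D=\infty$. Let $\eps_T\in(0,1]$ be the unique solution of
\begin{equation}\label{eq:fixed}
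T\eps^2=\min\big\{\bar b(\eps)\,\eps^{-p},\ \ \bar m(\eps)\,\eps^{-p}+\bar b(\eps)\log_2\bar m(\eps)\big\}.
\end{equation}
It exists because the right side is continuous, decreasing, at least $1$, and at most $T$ at $\eps=1$. For fixed finite $D$ and $V\ge1$, $\eps_T^2$ has the order \eqref{eq:rate}. For $V=0$ it equals $T^{-2/(2+p)}$.

\begin{theorem}[Minimax Spatio-Temporal Decoupling]\label{thm:minimax}
There are constants $C=C(d,\gamma,L,\nu)$ and $c=c(d,\gamma)>0$ such that:

\emph{(i) Upper bound.} On every process in $\mathcal P$, RI-CP satisfies $\Loss(\hat F)\le C(T\eps_T^2+\log(1/\delta))$ with probability at least $1-\delta$, and
\[
\frac1T\sum_{t=1}^T\E\sup_{0<\alpha<1}\big(F_t(\hat q_t(\alpha))-(1-\alpha)\big)^2\le\frac{\E\Loss(\hat F)}T\le C\eps_T^2 .
\]

\emph{(ii) Lower bound.} For every $\alpha\in(0,1)$ and every rule for choosing thresholds $\hat q_t$, possibly randomized and aware of all parameters, some process in $\mathcal P$ has
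\[
\frac1T\sum_{t=1}^T\E\big|F_t(\hat q_t)-(1-\alpha)\big|\ge c\,\alpha(1-\alpha)\,\eps_T .
\]
\end{theorem}

\begin{proof}
Write $\eps=\eps_T$, $\bar b=\bar b(\eps)$ and $\bar m=\bar m(\eps)$. Constants may now depend on $\nu$.

\emph{(i) Upper bound.} Let $o(I)$ be the $\rho$-diameter of $\{H_t:t\in I\}$. Given $\kappa\ge1$, build a dyadic partition by cutting $I$ whenever $|I|\,o(I)^2>\kappa$. An interval cut at depth $i$ has length at least $2$, and so at most $2T/2^i$. By (D), the number of cuts at depth $i$ is at most
\[
\min\big\{2^i,\ V\big(2T/(\kappa2^i)\big)^{\nu/2}\big\}.
\]
Use the first bound when $2^i\le T\eps^2/\kappa$ and the second otherwise. The number $b$ of final intervals then satisfies $\kappa b\lesssim T\eps^2+\kappa\bar b$. Also, the weighted AM--GM inequality gives $\mathcal S\le T\eps^2+m\eps^{-p}$ for any $m$.

If the first term attains the minimum in \eqref{eq:fixed}, take $\kappa=\eps^{-p}$. Give each interval its own label and the kernel of its first round. Then $\mathcal A\le\kappa b$, $\mathcal S\le T\eps^2+\kappa b$ and $\mathcal T=b$.

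Otherwise take $\kappa=\log_2\bar m$. Fix an $\eps$-cover from (R), and label each interval by a center within $\eps$ of the kernel of its first round. Then $\mathcal A\le2\kappa b+2T\eps^2$, $\mathcal S\le T\eps^2+\bar m\eps^{-p}$ and $\mathcal T\le2\kappa b$.

In both cases $\mathcal A+\mathcal S+\mathcal T\lesssim T\eps^2$, and Theorem~\ref{thm:oracle} gives the first claim. Integrating over $\delta$ and using \eqref{eq:gap} and $T\eps^2\ge1$ gives the second.

\emph{(ii) Lower bound.} Let $g=\lfloor\eps^{-1/\gamma}\rfloor$, so that $2^{-d}\eps^{-p}\le g^d\le\eps^{-p}$. Let $(n_1,n_2)$ be whichever of the pairs
\[
\big(\lfloor\min\{\bar b,\bar m\}\rfloor,\ g^d\big),\qquad
\big(\lfloor\bar b\rfloor,\ \min\{g^d,\lfloor\log_2\bar m\rfloor\}\big)
\]
has the larger product. By \eqref{eq:fixed}, the numbers $\min\{\bar b,\bar m\}\eps^{-p}$ and $\bar b\min\{\eps^{-p},\log_2\bar m\}$ are each at most $T\eps^2$, and their sum is at least $T\eps^2$. Hence $2^{-d-2}T\eps^2\le n_1n_2\le T\eps^2$.

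Cut $[0,1]^d$ into $g^d$ equal cubes and let $s_1,\dots,s_{n_2}$ be distinct centers. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ with $\varphi(0)=1$. For $\sigma\in\{\pm1\}^{n_1\times n_2}$ and $\eta=c_0\eps$, define
\[
H^i(r\mid s)=r+\eta\,r(1-r)\sum_l\sigma_{il}\,\varphi(g(s-s_l)),\qquad r\in[0,1].
\]
Since $\eps g^\gamma\le1$, these are $(\gamma,L)$-kernels when $c_0=c_0(d,\gamma)\le\frac12$ is small. Divide the rounds into $n_1n_2$ consecutive runs, indexed lexicographically by $(i,l)$, each of length at most $\lceil T/(n_1n_2)\rceil\le2^{d+3}\eps^{-2}$. In run $(i,l)$ use the state $s_l$ and the kernel $H^i$, with independent scores.

Any two kernels are within distance $\eps$, and there are at most $n_1-1\le V\eps^{-\nu}$ changes. So (D) holds. One ball covers the kernels at radii at least $\eps$. At smaller radii it is enough that there are at most $\min\{n_1,2^{n_2}\}\le\bar m$ distinct kernels. So (R) holds.

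Flipping $\sigma_{il}$ affects only run $(i,l)$, where it exchanges the densities $1\pm\eta(1-2r)$. Their $\chi^2$-divergence, and hence their Kullback--Leibler divergence, is at most $3\eta^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance between the two laws of the whole sample by $\frac12$. We may clip thresholds to $[0,1]$. For $q\in[0,1]$,
\[
\sum_\pm\big|q\pm\eta q(1-q)-(1-\alpha)\big|\ge|q-(1-\alpha)|+\eta q(1-q)\ge\eta\,\alpha(1-\alpha),
\]
because $q(1-q)$ is $1$-Lipschitz. In each round of the run, the two expected errors therefore sum to at least $\eta\alpha(1-\alpha)/2$. Averaging over uniform $\sigma$ gives error at least $\eta\alpha(1-\alpha)/4$ in every round.
\end{proof}

\begin{corollary}[Exact Conditional Validity]\label{cor:valid}
Restart RI-CP at each time $2^n$ with horizon $2^n$. Suppose that, almost surely, $F_t=H_t(\cdot\mid S_t)$ for $(\gamma,L)$-kernels with $\sum_{t\le T}\rho(H_t,H_{t+1})=o(T)$. Then, almost surely,
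\[
\frac1T\sum_{t=1}^T\sup_{0<\alpha<1}\big|\mathbb P(E_t\le\hat q_t(\alpha)\mid\mathcal F_{t-1})-(1-\alpha)\big|\to0,
\]
and for each $\alpha$, $\frac1T\sum_{t\le T}\I(E_t\le\hat q_t(\alpha))\to1-\alpha$ almost surely. The hypothesis holds under the assumptions of Theorem~1 of \citet{FL26}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:oracle} to epoch $n$ with $\delta=2^{-n-1}$. By Borel--Cantelli its conclusion holds for all large $n$. The proof of Theorem~\ref{thm:minimax}(i) is pathwise, so we may use it with $\nu=1$, $D=\infty$ and the realized variation $V_n=o(2^n)$. The solution of \eqref{eq:fixed} then tends to $0$, and the loss of epoch $n$ is $o(2^n)$. Summing over epochs and using Cauchy--Schwarz and \eqref{eq:gap} gives the first limit. The strong law for bounded martingale differences gives the second. For the last statement take $H_t(\cdot\mid s)=F_t$ for all $s$. Then $\rho(H_t,H_{t+1})$ is at most the total variation distance between consecutive conditional laws, and the sum of those distances is assumed there to be $o(T)$.
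\end{proof}

The last theorem shows that tuning the existing estimators cannot give these rates. Call a forecast \emph{linear} if $\hat F_t(r)=v_{t0}(r)+\sum_{i<t}v_{ti}\I(E_i\le r)$, with coefficients of either sign that depend only on times and states. This includes discounting, space-time kernels, local polynomials and SA-BCP at any fixed $K$.

\begin{theorem}[Limits of Weighting and Gating]\label{thm:limits}
Let $k=0$ and $D=2$, so that there are at most two regimes.

\emph{(i) Linear forecasts.} Every linear forecast has $\sup_{\mathcal P}\E\Loss(\hat F)/T\ge c\,(V/T)^{2/(2+\nu+p)}$, with $c=c(d,\gamma)>0$.

\emph{(ii) Arbitrary gates.} Let $\hat F^{\mathcal S}_t$ be a weighted empirical CDF of past scores whose weights depend on the past round $i$ only through $S_i$. Let $\hat F^{\mathcal T}_t$ be the one with weights proportional to $\beta^{t-1-i}$, for a fixed $\beta\in(0,1]$. Suppose $\hat F_t$ is within $t^{-1/2}$ of $\pi_t\hat F^{\mathcal S}_t+(1-\pi_t)\hat F^{\mathcal T}_t$, as in SA-BCP. The gate $\pi_t\in[0,1]$ may depend on the data and on the true laws. If $V\ge1$ and $T$ is large, then $\sup_{\mathcal P}\E\Loss(\hat F)/T$ exceeds a positive absolute constant.
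\end{theorem}

\begin{proof}
\emph{(i)} Take the construction of Theorem~\ref{thm:minimax}(ii) for $D=\infty$, where $\eps\ge(V/T)^{1/(2+\nu+p)}$. In each round $F_t(\frac12)=\frac12\pm\frac\eta4$. The same two-point argument and Jensen's inequality show that $\E_\sigma(\hat F_t(\frac12)-F_t(\frac12))^2$ has mean at least $\eta^2/64$ under uniform $\sigma$.

The states are fixed, and the indicators $\I(E_i\le\frac12)$ are independent with means affine in $\sigma$. For a linear forecast this risk is therefore a polynomial of degree at most two in $\sigma$. Its mean is unchanged if we draw $\sigma_{il}=\sigma'_i\sigma''_l$ from independent uniform signs $\sigma'_i,\sigma''_l$, because the first two moments are the same. Every such $\sigma$ gives at most two kernels, so its process lies in $\mathcal P$.

\emph{(ii)} Let the first coordinate $s^{(1)}$ of the state alternate between $0$ and $1$, the others being $0$. Draw independent scores from
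\[
H_t(r\mid s)=r+\tfrac14\big(s^{(1)}+\I(t>T/2)\big)r(1-r),\qquad r\in[0,1].
\]
This process lies in $\mathcal P$. Consider a round $t>T/2$ with $s^{(1)}=1$, where $F_t(\frac12)=\frac{40}{64}$.

For large $T$, at least a third of the earlier visits to each state lie in the first half. So both per-state empirical CDFs have mean at most $\frac58-\frac1{48}$ at $r=\frac12$. Since $\hat F^{\mathcal S}_t$ is a convex combination of them, Chebyshev's inequality gives $\hat F^{\mathcal S}_t(\frac12)<\frac{39}{64}$ with probability $1-O(1/T)$.

At least half of the temporal weight falls on rounds with $s^{(1)}=0$, so $\E\hat F^{\mathcal T}_t(\frac12)\le\frac{38}{64}$. By Markov's inequality, $\hat F^{\mathcal T}_t(\frac12)<\frac{39}{64}$ with probability at least $\frac1{39}$. When both events occur, every gate has error at least $\frac1{64}-t^{-1/2}$. There are $T/4-O(1)$ such rounds.
\end{proof}

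\section{Discussion and Conclusion}\label{sec:discussion}
\noindent\textbf{When decoupling pays.} Take $d=10$ and $\gamma=2$, the financial state dimension and the smoothness used by \citet{FL26}, with $\nu=1$ and $V=\sqrt T$. The worst-case mean squared error of the gated CDF does not tend to zero. That of any linear forecast is at least of order $T^{-1/8}$. RI-CP attains $T^{-1/8}$ for unrestricted drift, $T^{-1/4}$ for a one-dimensional continuum of regimes, and $T^{-2/7}$ for a fixed number of regimes. Each rate is optimal, and the last equals the rate with no drift. In general, when $k>0$ and the temporal term of \eqref{eq:rate} determines the rate, its logarithm is necessary. It is the cost of identifying the current regime.

\noindent\textbf{Limitations.} \textbf{(L1)} The pool of experts is exponentially large and the constants grow quickly with $d$ and $\gamma$. RI-CP establishes what is statistically possible; it is not a practical replacement for SA-BCP, and we report no experiments. \textbf{(L2)} Our bounds are averages over time, whereas the calculation of \citet{FL26} concerns one round. A small error in every round is impossible here, because any round may bring a new regime. \textbf{(L3)} The lower bound concerns thresholds on the given score, and the upper bound needs continuous conditional laws.

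\noindent\textbf{Extensions.} Lemma~\ref{lem:agg} applies to any forecasters. One may give half of the prior mass to SA-BCP with $n$ values of $K$. The guarantees above are kept, and the loss is also at most ten times that of the best of these $K$, plus $O(\log(2n/\delta))$. We do not know whether \eqref{eq:rate} can be attained in polynomial time.

\noindent\textbf{Conclusion.} Equation~\eqref{eq:fixed} describes the optimal use of spatial and temporal evidence. A procedure can relearn the state dependence after every change, or it can learn each regime once and pay separately to track the changes. The better of the two is minimax optimal, and one procedure attains it at all coverage levels at once.

\end{document}
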